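# The Price of Replication in Risk-Averse Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Contributions**

1. For Matérn kernels, we determine the minimax mean-variance regret, up to constant factors, jointly in the number of samples, the number of rounds, the two replication limits and the confidence level.
 *Context:* Che et al. (2026) give an upper bound proportional to the largest replication count. It cannot distinguish adaptive from constant replication.
2. For general kernels, we prove a regret bound that holds under optional stopping and in which the largest replication count enters only an additive term.
 *Context:* Che et al. (2026) leave optional stopping open. We show that their estimators can fail under it.

## Abstract

Risk-averse Bayesian optimization evaluates each configuration several times in order to learn its variance. We determine the cost of this replication when $N$ samples are spent in $T$ rounds of between $k_{\min}$ and $k_{\max}$ samples. For Matérn smoothness $\nu$ in dimension $d$, the minimax regret is the usual statistical rate plus a replication term. This term is $NT^{-\nu/d}$ if $\nu\le d$, and $k_{\min}+\frac NT(1+T-N/k_{\max})^{1-\nu/d}$ if $\nu>d$. Our bounds match without logarithmic factors. The lower bound allows arbitrary stopping rules, while the upper bound uses counts fixed in advance and needs only four noise moments. For general kernels, we extend the guarantee of ERAHBO to optional stopping and remove $k_{\max}$ from its leading term.

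## 1 Introduction

Training a reinforcement learning agent twice with the same hyperparameters can give very different returns. Risk-averse heteroscedastic Bayesian optimization (RAHBO; Makarova et al., 2021) accounts for this by penalizing the variance, which it estimates from a constant number of runs per configuration. ERAHBO (Che et al., 2026) saves runs by abandoning a configuration once it is certified to be worse than the incumbent.

The regret theorem for ERAHBO leaves two questions, both raised by its authors. First, its observation model is justified when each count is chosen before the round begins, whereas the algorithm chooses the count while watching the samples. Second, the bound charges every round for $k_{\max}$ samples, so it does not say what varying the counts can gain.

We address both questions. A change of estimators makes optional stopping safe for all kernels (Theorem 1). Our main result is **the exact order of the minimax regret for every replication budget** under Matérn kernels (Theorem 2). It shows that unequal counts can improve on constant counts precisely when $\nu>d$, and that the improvement can then be polynomial. Stopping only on a certificate of suboptimality does not obtain this improvement (Theorem 3).

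## 2 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ be compact. Evaluating $x$ returns $y=f(x)+\xi$. The noise $\xi$ is drawn afresh from a centered law that depends only on $x$ and has variance $\rho^2(x)\in[\underline\rho^2,\bar\rho^2]$, where $\underline\rho>0$. We assume the RKHS bounds $\|f\|_\kappa\le B_f$ and $\|\rho^2\|_{\kappa^{\rm var}}\le B_{\rm var}$, for continuous kernels bounded by one. For a fixed $\alpha>0$, the objective and its gap are

$$g(x)=\mathrm{MV}(x)=f(x)-\alpha\rho^2(x),\qquad \Delta(x)=\max_{\mathcal X}g-g(x).$$

In round $t$, a possibly randomized algorithm picks $x_t$ and evaluates it $k_t\in[k_{\min},k_{\max}]$ times. The decision to end the round may depend on every sample seen so far. We write

$$N_T=\sum_{t=1}^Tk_t,\qquad R_T=\sum_{t=1}^Tk_t\,\Delta(x_t).$$

A *budget* is a tuple of integers $(N,T,k_{\min},k_{\max})$ with $2\le k_{\min}\le N/T\le k_{\max}$. An algorithm is *admissible* if it always has $N_T=N$. The *slack*

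$$S=T-N/k_{\max}$$

counts the rounds left over when the samples are packed into rounds of full length. Constant replication has $S=0$. The minimax regret $\mathfrak R_\delta$ is the infimum of all $r$ for which some admissible algorithm has $\Pr(R_T>r)\le\delta$ on every instance.

## 3 Related work

We first review replication in risk-averse optimization, and then the relevant results for kernel bandits.

Makarova et al. (2021) brought the mean-variance objective of Sani et al. (2012) to Gaussian process (GP) optimization. Dai et al. (2023) choose replication counts from the estimated noise level. Yi et al. (2026) avoid replication and obtain RAHBO-type bounds by assuming calibrated surrogates.

Without a limit on rounds, the Matérn rate is $N^{(\nu+d)/(2\nu+d)}$. The lower bound is due to Scarlett et al. (2017), and its dependence on $\delta$ to Cai and Scarlett (2021). Several algorithms match it up to logarithms (Valko et al., 2013; Li and Scarlett, 2022). Ma and Scarlett (2026) remove the logarithms from the expected regret when $\nu<2$. Our subject is the additional term caused by replication.

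Calandriello et al. (2022) preserve the GP-UCB guarantee with a number of switches governed by the information gain. Simchi-Levi and Xu (2019) study switching budgets for finitely many arms. Without noise, the optimal simple regret is of order $T^{-\nu/d}$ (Bull, 2011), and the optimal cumulative regret is of order $T^{(1-\nu/d)_+}$. Liu (2026) settled the critical case $\nu=d$ and also studied a local interpolation policy. Our Lemma 4 is a version of Liu's summation lemma.

Averaging a constant number of replicates gives a low-noise bandit, so the constant case is close to these results and to Iwazaki and Takeno (2025). With unequal counts, the length of a round sets both its precision and its cost. We know of no earlier matching bounds for that problem.

Our search procedure combines local polynomial models (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2004), median elimination (Even-Dar et al., 2002) and median-of-means estimates (see Bubeck et al., 2013). Its buffers resemble the queues that Joulani et al. (2013) use for delayed feedback.

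## 4 Method

We recall the guarantee for ERAHBO, extend it to optional stopping, and then describe a minimax optimal algorithm.

### 4.1 ERAHBO and its regret bound

ERAHBO fits one GP to the sample means of the rounds and another to their sample variances. It queries a maximizer of

$$\mathrm{UCB}_t(x)=\mu^f_{t-1}(x)+\beta^f_t\sigma^f_{t-1}(x)-\alpha\big(\mu^{\rm var}_{t-1}(x)-\beta^{\rm var}_t\sigma^{\rm var}_{t-1}(x)\big).\tag{1}$$

Its *incumbent rule* ends a round early when the updated upper bound at $x_t$ is at most the lower bound at an earlier query. Che et al. (2026, Theorem 1) prove that, with probability at least $1-2\delta$,

$$R_T\le2\bar\beta^f_Tk_{\max}\sqrt{\frac{2T\bar\gamma_T}{\ln(1+k_{\max}/\bar\rho^2)}}+2\alpha\bar\beta_T^{\rm var}k_{\max}\sqrt{\frac{2T\Gamma_T}{\ln(1+\mathcal R^{-2})}}.\tag{2}$$

Here $\bar\gamma_T$ and $\Gamma_T$ are maximal information gains, and $\bar\beta_T$ is the largest confidence parameter used. The theorem assumes that each sample variance is unbiased and $\mathcal R$-sub-Gaussian given $k_t$. Optional stopping can violate the first property, and Gaussian noise violates the second.

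### 4.2 Paired ERAHBO: a guarantee under optional stopping

*Paired ERAHBO* keeps the acquisition rule (1), but draws samples in pairs and may end a round after any pair. Rounding a given stopping rule up to an even count costs at most one sample per round. The mean GP receives every sample, with noise variance $\bar\rho^2$. The variance GP receives $(y-y')^2/2$ for every pair $(y,y')$, with noise variance $\bar\rho^4$.

Put $v_f=\bar\rho^2$ and $v_{\rm var}=2\bar\rho^4$. For $\bullet\in\{f,\mathrm{var}\}$, the realized information gain is

$$I_T^\bullet=\frac12\sum_{t\le T}\ln\big(1+k_t\,\sigma^\bullet_{t-1}(x_t)^2/v_\bullet\big).$$

Theorem 1 in Appendix A shows that, for every stopping rule and with high probability,

$$R_T\le2\beta_T^f\,G_T(v_f,I_T^f)+2\alpha\beta_T^{\rm var}\,G_T(v_{\rm var},I_T^{\rm var}),\tag{3}$$

where

$$G_T(v,I)=\sqrt{3vN_TI}+k_{\max}\sqrt{\frac{2\min\{T,3I\}\,I}{\ln(1+k_{\max}/v)}}.$$

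We have $I_T^f\le\bar\gamma_T$. With RAHBO's noise level $2\bar\rho^4/(k-1)$ for the sample variance, we also have $I_T^{\rm var}\le2\Gamma_T$. Thus (3) charges $k_{\max}$ for at most $3I$ rounds, where (2) charges it for all $T$. Dropping the sub-Gaussian assumption on sample variances costs a constant factor and an additive polylogarithmic term in $\beta^{\rm var}_t$.

### 4.3 Buffered elimination: minimax optimal replication

Now let $\mathcal X=[0,1]^d$, let both kernels be Matérn, and let $\nu>0$ be the smaller of their smoothness parameters. Write

$$\Lambda=\ln(1/\delta),\qquad\Psi(N)=N^{\frac{\nu+d}{2\nu+d}}\Lambda^{\frac{\nu}{2\nu+d}}.$$

#### 4.3.1 Search procedure

Suppose $\mathbb E\xi^4\le M_4$. For a pair of samples at $x$, the statistic $(y+y')/2-\alpha(y-y')^2/2$ has mean $g(x)$ and variance at most $V=\bar\rho^2+4\alpha^2M_4$. A *$(\tau,L)$-estimate* is the median of $\lceil8L\rceil$ averages of this statistic, each over $\lceil4V/\tau^2\rceil$ new pairs. By Chebyshev's and Hoeffding's inequalities, its error exceeds $\tau$ with probability at most $e^{-L}$.

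Let $\mathcal Q_j$ be the closed dyadic cubes of side $2^{-j}$. Let $\mathcal P$ be the polynomials of degree less than $\nu+d/2$, and put $m=\dim\mathcal P$. Let $J\ge0$ be the largest integer with

$$2^{Jd}\le\min\{T,(N/\Lambda)^{d/(2\nu+d)}\}.$$

With constants $a,L_*\ge1$ fixed in Appendix B, set

$$\epsilon_j=a2^{-j\nu},\qquad L_j=\Lambda+2(J-j)+L_*,\qquad n_j=\lceil L_j4^{j\nu}\rceil.$$

Each cube $Q$ carries a compact active set $A_Q\subseteq Q$ and is *live* if this set is nonempty. Starting from $A_{\mathcal X}=\mathcal X$, level $j=0,\dots,J$ has three steps. Ties are broken by a fixed measurable rule.

1. **Fit.** For each live $Q\in\mathcal Q_j$, take a basis of $\mathcal P$ restricted to $A_Q$. Choose as many nodes $z_i\in A_Q$ as basis elements, maximizing the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange polynomials satisfy $|\lambda_i|\le1$ on $A_Q$. Obtain an $(\epsilon_j,L_j)$-estimate $\hat g_i$ at each node. Set $\hat g_Q=\sum_i\hat g_i\lambda_i$, and let the *candidate* $c_Q$ maximize $\hat g_Q$ on $A_Q$.
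2. **Select an incumbent.** In stage $h=1,\dots,jd$, obtain an $(\epsilon_j/h^2,hL_j)$-estimate at each remaining candidate. Keep the $2^{jd-h}$ highest, or all of them if there are fewer. The last candidate is the incumbent $w_j$. Let $b_j$ be a new $(\epsilon_j,L_j)$-estimate at $w_j$.
3. **Eliminate.** For each child $Q'$ of a live cube $Q$, set
$$A_{Q'}=\{x\in A_Q\cap Q':\hat g_Q(x)\ge b_j-(2m+2)\epsilon_j\}.$$
Children of other cubes are not live.

After level $J$, or once no cube is live, all remaining rounds go to the last incumbent.

#### 4.3.2 From samples to rounds

Each node and each candidate is a *site* with its own buffer, even when two sites are the same point. If the procedure needs a sample from an empty buffer, it opens a round at that site and stores all $k_t$ outcomes. It reads them in the order drawn. The run ends after round $T$, whether or not the search has finished.

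The procedure can be combined with any rule for the counts. For the minimax result, we split the samples evenly when $\nu\le d$. When $\nu>d$, we use part of the slack on short early rounds and split the rest evenly.

#### 4.3.3 Minimax regret guarantee

Theorem 2 in Appendix B shows that

$$\boxed{\;\mathfrak R_\delta\asymp\Psi(N)+\begin{cases}NT^{-\nu/d},&\nu\le d,\\[4pt] k_{\min}+\dfrac NT\,(1+S)^{1-\nu/d},&\nu>d.\end{cases}\;}\tag{4}$$

The constants do not depend on $N$, $T$, $k_{\min}$, $k_{\max}$ or $\delta$.

## 5 Consequences

Throughout this section, $\delta$ is fixed.

### 5.1 When do unequal counts help?

Two special cases of (4) answer this question.

| Replication | Minimax regret | Rounds needed for regret $O(\Psi(N))$ |
|---|---|---|
| constant, $k_t=N/T$ | $\Psi(N)+NT^{-\min\{1,\nu/d\}}$ | $N^{\max\{\nu,d\}/(2\nu+d)}$ |
| $k_{\min}=2$, $k_{\max}\ge2N/T$ | $\Psi(N)+NT^{-\nu/d}$ | $N^{d/(2\nu+d)}$ |

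The rows differ exactly when $\nu>d$. A cap of twice the average count is already as good as no cap.

For example, take $d=1$, $\nu=5/2$ and $T\asymp N^{1/6}$. The right side of (2) is at least of order $k_{\max}\sqrt T\gtrsim N^{11/12}$. The best regret is of order $N^{5/6}$ with constant counts and $N^{7/12}$ with unequal counts.

### 5.2 Must the counts depend on the data?

Not in the worst case. The lower bound in (4) covers all stopping rules, and a deterministic sequence of counts attains it.

### 5.3 Does the incumbent rule obtain the gain?

On a flat objective, valid confidence bounds never certify that one point is worse than another. Every round then has full length. Theorem 3 shows that the best worst-case regret under such a rule, over all ways of choosing the queries, is of order

$$\Psi(k_{\max}T)+k_{\max}T^{(1-\nu/d)_+}.\tag{5}$$

This is the rate of constant replication at $k_{\max}$. Buffered elimination attains (5) under *every* stopping rule, so (5) is the sharp form of the schedule-free guarantee (2) for Matérn kernels.

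## 6 Conclusion

We determined the worst-case cost of replication for Matérn kernels and gave a guarantee under optional stopping for general kernels.

The minimax result needs known smoothness and a known budget. Its constants grow quickly with the dimension, and we make no claim about computational efficiency. Worst-case bounds also do not conflict with the empirical gains of Che et al. (2026), whose experiments use deliberately narrow intervals for stopping. We leave open whether their unmodified estimators have sublinear regret under the incumbent rule itself.

## Appendix A: Regret bound under optional stopping

**Assumption 1.** The noise is $\bar\rho$-sub-Gaussian at every $x$.

For $\delta\in(0,1)$, put $\ell_t=\ln(2(N_{t-1}+1)^3/\delta)$ and

$$\beta_t^f=B_f+\sqrt{2I^f_{t-1}+2\ln(1/\delta)},\qquad\beta_t^{\rm var}=B_{\rm var}+1+8\sqrt{I^{\rm var}_{t-1}+\ell_t^3}.$$

**Lemma 1** (Kirschner and Krause, 2018, Lemma 7). *Suppose each observation is taken at a point determined by the past and has conditionally $\bar\rho$-sub-Gaussian noise. Let $\mu,\sigma$ be the GP posterior with noise variance $\bar\rho^2$, and let $\mathbf K$ be the kernel matrix. With probability at least $1-\delta$, for all sample sizes and all $x$,*

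$$|\mu(x)-f(x)|\le\Big(B_f+\sqrt{\ln\det(\mathrm{Id}+\mathbf K/\bar\rho^2)+2\ln(1/\delta)}\Big)\sigma(x).$$

The next proof uses the recursion of Dani et al. (2008), with a variance bound in the spirit of Zhou et al. (2021).

**Lemma 2.** *Under Assumption 1, with probability at least $1-\delta$, paired ERAHBO satisfies $|\mu^{\rm var}_{t-1}(x)-\rho^2(x)|\le\beta_t^{\rm var}\sigma^{\rm var}_{t-1}(x)$ for all $t$ and $x$.*

*Proof.* Number the pairs consecutively across rounds. The location $\tilde x_i$ of pair $i$ is determined before the pair is drawn. Define

$$\zeta_i=\frac{(y_i-y_i')^2}{2\bar\rho^2},\qquad\varphi_i=\frac{\kappa^{\rm var}(\cdot,\tilde x_i)}{\bar\rho^2},\qquad H_n=\mathrm{Id}+\sum_{i\le n}\varphi_i\otimes\varphi_i.$$

Write $\mathbb E_i$ for expectation given everything before pair $i$, so that $\mathbb E_i\zeta_i=\rho^2(\tilde x_i)/\bar\rho^2$. The ridge regression formula and Cauchy–Schwarz give, after $n$ pairs,

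$$|\mu^{\rm var}(x)-\rho^2(x)|\le\sigma^{\rm var}(x)\Big(B_{\rm var}+\Big\|\sum_{i\le n}(\zeta_i-\mathbb E_i\zeta_i)\varphi_i\Big\|_{H_n^{-1}}\Big).\tag{6}$$

Fix $n\ge1$. Put $\ell=\ln(2(n+1)^3/\delta)$, $b=2\ell$ and $I=\frac12\ln\det H_n$. Conditionally on the past, $\Pr(\zeta_i>u)\le2e^{-u/2}$. Hence $\mathbb E_i\zeta_i^2\le16$ and $\mathbb E_i(\zeta_i-b)_+\le4e^{-\ell}$.

Let $\eta_i=\min\{\zeta_i,b\}-\mathbb E_i\min\{\zeta_i,b\}$ and $Y_n=\sum_{i\le n}\eta_i\varphi_i$. With $a_i=\langle\varphi_i,H_{i-1}^{-1}Y_{i-1}\rangle$ and $s_i=\|\varphi_i\|^2_{H_{i-1}^{-1}}$, the Sherman–Morrison formula yields

$$\|Y_n\|^2_{H_n^{-1}}=\sum_{i\le n}\frac{2\eta_ia_i-a_i^2}{1+s_i}+\sum_{i\le n}\frac{s_i\eta_i^2}{1+s_i}.$$

Since $|\eta_i|\le b$, Hoeffding's lemma shows that each term $D$ of the first sum has $\mathbb E_ie^{D/(2b^2)}\le1$. That sum is therefore at most $2b^2\ell$, except with probability $e^{-\ell}$.

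Each term $D$ of the second sum lies in $[0,b^2]$, so $\mathbb E_ie^{D/b^2}\le e^{2\mathbb E_iD/b^2}$. Moreover, $\sum_is_i/(1+s_i)\le\sum_i\ln(1+s_i)=2I$. The second sum is therefore at most $64I+b^2\ell$, except with probability $e^{-\ell}$.

Except with probability $2ne^{-\ell}$, no $\zeta_i$ with $i\le n$ exceeds $b$. Each $\zeta_i-\mathbb E_i\zeta_i$ is then within $4e^{-\ell}$ of $\eta_i$. Because $\|\sum_ic_i\varphi_i\|_{H_n^{-1}}\le\|c\|_2$, these differences add at most $4\sqrt ne^{-\ell}\le1$ to the norm in (6).

That norm is thus at most $1+8\sqrt{I+\ell^3}$, except with probability $(2n+2)e^{-\ell}=\delta/(n+1)^2$. Take a union bound over $n$. At $n=N_{t-1}/2$, we have $\ell\le\ell_t$, and the matrix determinant lemma gives $I=I^{\rm var}_{t-1}$. ∎

**Theorem 1.** *Under Assumption 1, run paired ERAHBO with any stopping rule that gives even counts $2\le k_t\le k_{\max}$. With probability at least $1-2\delta$, (3) holds for all $T\ge1$.*

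*Proof.*

**Step 1 (Confidence bounds).** Apply Lemma 1 to the individual samples. Their locations are determined by the past under any stopping rule, and the log-determinant after round $t$ equals $2I_t^f$. On the events of Lemmas 1 and 2, rule (1) gives

$$\Delta(x_t)\le2\beta_t^f\sigma^f_{t-1}(x_t)+2\alpha\beta_t^{\rm var}\sigma^{\rm var}_{t-1}(x_t).$$

Both confidence parameters are nondecreasing. Fix one model and abbreviate $\sigma_t=\sigma^\bullet_{t-1}(x_t)$, $v=v_\bullet$ and $I=I_T^\bullet$. It remains to show that $\sum_tk_t\sigma_t\le G_T(v,I)$. Put $u_t=k_t\sigma_t^2/v$, so that $\sum_t\ln(1+u_t)=2I$.

**Step 2 (Rounds with $u_t\le1$).** Here $u_t\le\ln(1+u_t)/\ln2$, so these $u_t$ sum to at most $3I$. Since $k_t\sigma_t=\sqrt{vk_tu_t}$, Cauchy–Schwarz bounds the contribution of these rounds by $\sqrt{3vN_TI}$.

**Step 3 (Rounds with $u_t>1$).** There are at most $\min\{T,3I\}$ such rounds. Concavity and $\sigma_t\le1$ give $\ln(1+u_t)\ge\sigma_t^2\ln(1+k_t/v)$. As $k^2/\ln(1+k/v)$ increases with $k$,

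$$k_t^2\sigma_t^2\le\frac{k_{\max}^2\ln(1+u_t)}{\ln(1+k_{\max}/v)}.$$

Cauchy–Schwarz gives the second term of $G_T$. ∎

The original estimators do not admit a guarantee for all stopping rules.

**Proposition 1.** *Use (1) with the estimators and confidence parameters of Che et al. (2026), and with noise level $2\bar\rho^4/(k_t-1)$ in the variance GP. There are a strictly sub-Gaussian instance and a stopping rule with $k_t\in\{2,3\}$ for which the regret is almost surely linear.*

*Proof.* Take two points, identity kernel matrices, $\alpha=\bar\rho=1$, uniform noise on $\{-1,1\}$, $f(1)=0$ and $f(2)=-1/20$. The confidence parameters are of order $\sqrt{\ln t}$. At point 2, always stop after two samples. At point 1, take a third sample exactly when the first two agree.

Let $\hat s^2$ be the sample variance of a round. At point 1, $(k_t,\hat s^2)$ equals $(2,2)$, $(3,0)$ or $(3,4/3)$ with probabilities $1/2$, $1/4$ and $1/4$. Its variance estimate therefore converges to

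$$\frac{\mathbb E[(k_t-1)\hat s^2]}{\mathbb E[k_t-1]}=\frac{10}9.$$

The other three estimates are consistent by the strong law. Point 2 is chosen infinitely often, since otherwise its upper bound would diverge while that of point 1 stayed bounded. Hence $\liminf_t\mathrm{UCB}_t(2)\ge-21/20$. After $n\to\infty$ rounds at point 1, we have $\mathrm{UCB}_t(1)\le-10/9+o(1)+O(\sqrt{\ln(t)/n})$. So the optimal point 1 is chosen in only $O(\ln T)$ of the first $T$ rounds. ∎

## Appendix B: Minimax regret for Matérn kernels

**Assumption 2.** The domain is $[0,1]^d$ and both kernels are Matérn, with smaller smoothness $\nu$. The instances are all those of Section 2 with $\mathbb E\xi^4\le M_4$, where $M_4\ge3\bar\rho^4$. Some constant function $v_0\in(\underline\rho^2,\bar\rho^2]$ has $\|v_0\|_{\kappa^{\rm var}}<B_{\rm var}$.

The last condition is used only for lower bounds. The *flat instance* has $f=0$ and noise $\mathcal N(0,v_0)$. Positive constants $c,C$ depend only on $\alpha$ and the parameters of the instance class.

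**Theorem 2.** *Under Assumption 2, (4) holds for every budget and every $\delta\in[e^{-N},1/8]$. Buffered elimination attains the upper bound with deterministic counts. The lower bound holds already for Gaussian noise.*

**Theorem 3.** *Under Assumption 2, let $\delta\in[e^{-k_{\max}T},1/8]$ and let $F$ denote the expression (5).*

*(a) For every stopping rule and every instance, buffered elimination tuned to $N=k_{\max}T$ has $R_T\le CF$ with probability at least $1-\delta$.*

*(b) Suppose an algorithm has $k_1=\dots=k_T=k_{\max}$ with probability at least $3/4$ on the flat instance. Then on some instance it has $R_T\ge cF$ with probability greater than $\delta$.*

Part (b) applies to the incumbent rule whenever, with probability at least $3/4$, all the intervals it checks contain the true values in their interiors.

We prove the upper bounds here and the lower bounds in Appendix C. Write $e_Q=\min_{p\in\mathcal P}\max_Q|g-p|$, $\underline\Delta_Q=\min_Q\Delta$ and $\overline\Delta_Q=\max_Q\Delta$.

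**Lemma 3.** *There is a constant $a\ge1$ such that every instance satisfies $\Delta\le\epsilon_0$ and $\sum_{Q\in\mathcal Q_j}e_Q^2\le\epsilon_j^2$ for all $j$.*

*Proof.* The Matérn-$\nu$ RKHS on the cube is the Sobolev space $H^s$ with $s=\nu+d/2$, up to equivalence of norms (Bull, 2011, Lemmas 1–3). Hence $\|g\|_{H^s}\le C$, and $g$ is uniformly bounded. The Bramble–Hilbert lemma of integer or fractional order (Dupont and Scott, 1980) and the Sobolev embedding give $\min_{p\in\mathcal P}\|u-p\|_\infty\le C|u|_{H^s}$ on the unit cube. Rescaling yields $e_Q\le C2^{-j\nu}|g|_{H^s(Q)}$. The squared seminorms over $\mathcal Q_j$ sum to at most $|g|^2_{H^s(\mathcal X)}$. ∎

The next lemma avoids a logarithm at $\nu=d$. It is a variant of Liu (2026, Lemma 7), and we give a short proof by telescoping.

**Lemma 4.** *If $\nu=d$, then for every constant $K\ge1$,*

$$\sum_{j\ge0}\ \sum_{Q\in\mathcal Q_j:\ \underline\Delta_Q\le K\epsilon_j}\min\{\overline\Delta_Q,K\epsilon_j\}\le C_K.$$

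*Proof.* By equivalence of norms on $\mathcal P$, there is a constant integer $r\ge1$ such that every $p\in\mathcal P$ oscillates by at most $\frac12\max_Q|p|$ on each dyadic subcube $r$ levels below $Q$. Apply this to the best approximation of $\Delta$ on $Q$, whose error is $e_Q$, and to a subcube $Q'$ containing a maximizer of $\Delta$ on $Q$. This gives

$$\underline\Delta_{Q'}\ge\overline\Delta_Q-2e_Q-\tfrac12(\overline\Delta_Q+e_Q),\qquad\text{that is,}\qquad\overline\Delta_Q\le2\underline\Delta_{Q'}+5e_Q.$$

Define $\psi_j=\min\{\underline\Delta_Q/\epsilon_j,2K\}$ on the interior of each $Q\in\mathcal Q_j$. Almost everywhere, $\psi_j$ is nondecreasing in $j$.

Let $Q$ occur in the sum. Put $u=\underline\Delta_Q/\epsilon_j\le K$ and $u'=\underline\Delta_{Q'}/\epsilon_{j+r}$. Since $\epsilon_{j+r}\le\epsilon_j/2$, we have $u'\ge2u$. Hence $\psi_{j+r}-\psi_j\ge\frac12\min\{u',2K\}$ on the interior of $Q'$. Using $\epsilon_j=a2^{rd}|Q'|$, we obtain

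$$\min\{\overline\Delta_Q,K\epsilon_j\}\le5e_Q+\epsilon_j\min\{u',2K\}\le5e_Q+2a2^{rd}\int_Q(\psi_{j+r}-\psi_j).$$

Summed over $Q$ and $j$, the integrals telescope to at most $2Kr$. By Lemma 3 and Cauchy–Schwarz, $\sum_{Q\in\mathcal Q_j}e_Q\le a2^{-jd/2}$, which is summable. ∎

*Proof of the upper bounds in Theorems 2 and 3.*

**Step 1 (Separating the search from the counts).** Attach an independent infinite sequence of random seeds to each of the $m+1$ possible sites of each cube. Generate the outcomes at a site from its seeds, in order. This leaves the law of the interaction unchanged.

The procedure reads an initial segment of each sequence, and its decisions depend only on what it has read. The counts therefore affect only where the search is cut off and how many samples remain unread. We analyze the search run to completion.

Stage $h$ of level $j$ reads at most $Ch^5n_j$ samples at each of at most $2^{jd-h+1}$ candidates. Every other estimate of that level reads at most $Cn_j$ samples. So level $j$ always reads at most $C2^{jd}n_j$ samples.

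**Step 2 (Accuracy of the incumbent).** Call a live cube $Q\in\mathcal Q_j$ *bad* if one of its node estimates has error above $\epsilon_j$. Given the earlier levels, this has probability at most $me^{-L_j}$. Interpolation reproduces $\mathcal P$ on $A_Q$, so a live cube that is not bad satisfies

$$\max_{A_Q}|\hat g_Q-g|\le m\epsilon_j+(m+1)e_Q\le(2m+1)\epsilon_j.\tag{7}$$

Consider stage $h$, and put $\tau=\epsilon_j/h^2$ and $q=2^{jd-h}$. Suppose the best true value among the candidates falls by more than $2\tau$. Then either the best candidate's estimate has error above $\tau$, or all $q$ retained estimates do. There are at most $2q$ candidates, so by Markov's inequality this has probability at most $3e^{-hL_j}$. Summing over the stages and including the last estimate,

$$g(w_j)\ge\max_Qg(c_Q)-4\epsilon_j,\qquad|b_j-g(w_j)|\le\epsilon_j,\tag{8}$$

except with probability $5e^{-L_j}$.

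Fix a maximizer $x^*$ and nested cubes $Q_j^*\in\mathcal Q_j$ containing it. Let $\mathcal E_1$ be the event that, at every executed level, (8) holds and $Q_j^*$ is not bad. Then $\Pr(\mathcal E_1^c)\le(m+5)\sum_je^{-L_j}\le\delta/2$ for a large enough constant $L_*$.

On $\mathcal E_1$, suppose that $x^*\in A_{Q_j^*}$. By (7) and (8),

$$\Delta(w_j)\le(4m+6)\epsilon_j,\qquad g(x^*)-(4m+7)\epsilon_j\le b_j\le g(x^*)+\epsilon_j.\tag{9}$$

It follows that $\hat g_{Q_j^*}(x^*)\ge b_j-(2m+2)\epsilon_j$, so $x^*$ survives. By induction, all levels are executed and (9) holds for all $j\le J$. By (7) and (9), every point surviving in a level-$j$ cube that is not bad has gap at most $(8m+10)\epsilon_j=K\epsilon_{j+1}$, where $K=2^\nu(8m+10)$.

**Step 3 (Gaps of the active sets).** A union bound over all cubes would cost a logarithm, so we control the bad cubes on average. Let $W_Q=\max_{A_Q}\Delta$, with $W_Q=0$ if $Q$ is not live. Set $U_{\mathcal X}=K\epsilon_0$ and $X_{\mathcal X}=0$. For a child $Q'$ of $Q\in\mathcal Q_j$, set

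$$(U_{Q'},X_{Q'})=\begin{cases}(U_Q,U_Q),&Q\text{ is bad},\\(K\epsilon_{j+1},0),&\text{otherwise.}\end{cases}$$

The active sets are nested, so $W_Q\le U_Q$ on $\mathcal E_1$. A live cube also has $\underline\Delta_Q\le W_Q\le\overline\Delta_Q$. Hence, on $\mathcal E_1$, every $Q\in\mathcal Q_j$ satisfies

$$W_Q\le X_Q+\min\{\overline\Delta_Q,K\epsilon_j\}\,\mathbf 1\{\underline\Delta_Q\le K\epsilon_j\}.\tag{10}$$

Since $U_Q$ is determined before level $j$,

$$\mathbb EX_{Q'}^2\le me^{-L_j}\,\mathbb EU_Q^2,\qquad\mathbb EU_{Q'}^2\le K^2\epsilon_{j+1}^2+\mathbb EX_{Q'}^2.$$

Take $L_*$ so large that $me^{-L_*}\le4^{-\nu}/2$. Induction gives $\mathbb EU_Q^2\le2K^2\epsilon_j^2$, and therefore $\mathbb EX_Q^2\le2m4^\nu K^2e^{-L_j}\epsilon_j^2$, for $Q\in\mathcal Q_j$. Let $\mathcal E_2$ be the event that

$$\sum_{Q\in\mathcal Q_j}X_Q^2\le4^{j-J}\,2^{jd}\epsilon_j^2\qquad\text{for all }j\le J.$$

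By Markov's inequality, $\Pr(\mathcal E_2^c)\le2m4^\nu K^2\delta e^{-L_*}\sum_{i\ge0}(4/e^2)^i$. This is at most $\delta/2$ for large enough $L_*$, which we now fix.

From here on we work on $\mathcal E_1\cap\mathcal E_2$. By (10) and Cauchy–Schwarz,

$$\sum_{Q\in\mathcal Q_j}W_Q^2\le C2^{jd}\epsilon_j^2,\qquad\omega_j:=\sum_{Q\in\mathcal Q_j}W_Q\le C2^{j(d-\nu)}.\tag{11}$$

Consequently,

$$\sum_{j\le J}\omega_j\le CT^{(1-\nu/d)_+}.\tag{12}$$

For $\nu\ne d$, this is a geometric sum with $2^{Jd}\le T$. For $\nu=d$, it follows from (10), Lemma 4 and $\sum_{Q\in\mathcal Q_j}X_Q\le a2^{j-J}$.

**Step 4 (Regret for arbitrary counts).** By (11) and Cauchy–Schwarz, the gaps of the candidates in stage $h$ of level $j$ sum to at most $C2^{-h/2}2^{j(d-\nu)}$. The series $\sum_hh^52^{-h/2}$ converges, and the other estimates of level $j$ cost at most $Cn_j\omega_j$. So all samples that are read cost at most

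$$C\sum_{j\le J}n_j2^{j(d-\nu)}\le C\sum_{j\le J}(\Lambda+J-j)2^{j(\nu+d)}\le C\Lambda2^{J(\nu+d)}\le C\Psi(N).\tag{13}$$

Suppose $N_T\le N$. By (9) and the choice of $J$, the rounds after the search cost at most $CN\epsilon_J\le C(\Psi(N)+NT^{-\nu/d})$.

A round is opened only at an empty buffer, so the unread samples at a site come from a single round. If the rounds opened in level $j$ have length at most $\bar k_j$, then

$$R_T\le C\big(\Psi(N)+NT^{-\nu/d}\big)+(m+1)\sum_{j\le J}\bar k_j\omega_j.\tag{14}$$

Taking $N=k_{\max}T$ and $\bar k_j=k_{\max}$, and using (12), proves Theorem 3(a). For Theorem 2 with $\nu\le d$, split the $N$ samples into $T$ rounds as evenly as possible. This is admissible and has $\bar k_j\le2N/T$, so (12) and (14) give the claim.

**Step 5 (The counts for $\nu>d$).** Here $n_j$ is nondecreasing, because $4^\nu\ge4$ and $L_j\le2L_{j+1}$. A site at which $r$ samples are read receives at most $1+r/n_j$ rounds of length at least $n_j$. By Step 1, there is thus a constant integer $c_1$ such that level $j$ always opens fewer than $T_j=c_12^{jd}$ rounds of length at least $n_j$.

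Let $j_0$ be the smallest $j\ge0$ for which one of the following holds:

$$\text{(i) }j=J+1,\qquad\text{(ii) }n_j>N/T,\qquad\text{(iii) }T_0+\dots+T_j>S/2.$$

For $j=0,\dots,j_0-1$ in turn, schedule a block of $T_j$ rounds of length $\max\{k_{\min},n_j\}$. Split the remaining $N'$ samples as evenly as possible among the remaining $T'$ rounds.

The rounds in the blocks have length at most $N/T$, so $N'/T'\ge N/T$. Also $T'\ge T-S/2\ge\max\{T/2,N/k_{\max}\}$, so $N'/T'\le\min\{2N/T,k_{\max}\}$. The schedule is therefore admissible, and all its rounds have length at most $3N/T$.

By induction, each level $j<j_0$ finishes by the end of block $j$. We may thus take $\bar k_j=k_{\min}+n_j$ for these levels. By (11) and (13), they contribute at most $C(k_{\min}+\Psi(N))$ to (14).

In case (i), no other levels remain. In case (ii), we may take $\bar k_j=3n_j$ for $j\ge j_0$, and these levels contribute at most $C\Psi(N)$. In case (iii), we have $2^{j_0d}\ge c(1+S)$, and they contribute at most

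$$C\frac NT\sum_{j\ge j_0}2^{j(d-\nu)}\le C\frac NT(1+S)^{1-\nu/d}.$$

Since $1+S\le2T$, this expression also dominates $NT^{-\nu/d}$ up to a constant. ∎

## Appendix C: Lower bounds

We use hidden bumps, as in Bull (2011), Scarlett et al. (2017) and Cai and Scarlett (2021). We also track how many samples an algorithm must spend before it can have found the bump. Let $P_0$ be the law of the interaction on the flat instance.

**Lemma 5.** *Let $t,n\ge1$ be integers, and suppose an algorithm has $P_0(N_t\ge n)\ge3/4$.*

*(a) On some Gaussian instance, $R_t\ge c\,n\,t^{-\nu/d}$ with probability at least $1/4$.*

*(b) If $\delta\in[e^{-n},1/8]$, then on some Gaussian instance, $R_t\ge c\Psi(n)$ with probability greater than $\delta$.*

*Proof.* Fix a smooth function $\phi\ge0$ with maximum one and support in $(0,1)^d$. Divide the domain into $q^d$ open cells of side $1/q$, and let $\phi_i$ be the rescaled copy of $\phi$ in cell $i$. Its $H^{\nu+d/2}$ norm is at most $Cq^\nu$. Put $\eta=c_0q^{-\nu}$.

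Instance $i$ modifies the flat instance and keeps the noise Gaussian. If $\kappa$ has smoothness $\nu$, set $f=\eta\phi_i$. Otherwise, set $\rho^2=v_0-\eta\phi_i/\alpha$. For a small constant $c_0$, these instances belong to the class. Write $P_i$ for the corresponding laws.

A sample outside cell $i$ has the same law as on the flat instance and has gap $\eta$. For a sample inside cell $i$, the Kullback–Leibler divergence between the two laws is at most $C\eta^2$.

(a) Take $q=\lceil(2t)^{1/d}\rceil$. The first $t$ rounds visit at most half of the cells, so some cell $i$ is missed with $P_0$-probability at least $1/2$. The event that it is missed and $N_t\ge n$ has $P_0$-probability at least $1/4$. It has the same probability under $P_i$, because the two interactions agree until the cell is first visited. On this event, $R_t\ge\eta n$ in instance $i$.

(b) Take $q=8\lceil(n/\Lambda)^{1/(2\nu+d)}\rceil$, and observe the interaction only through its first $\min\{n,N_t\}$ samples. Under $P_0$, some cell $i$ receives at most $n/q^d$ of them in expectation. The chain rule gives

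$$\mathrm{KL}(P_0\|P_i)\le C\eta^2nq^{-d}\le Cc_0^2\Lambda.$$

Let $E$ be the event that $N_t\ge n$ and at most $n/2$ of these samples lie in cell $i$. By Markov's inequality, $P_0(E)\ge3/4-2q^{-d}\ge1/2$. If $P_i(E)\le\delta$, then data processing gives

$$\mathrm{KL}(P_0\|P_i)\ge\Lambda/2-\ln2\ge\Lambda/6,$$

which is impossible for small $c_0$. Hence $P_i(E)>\delta$. On $E$, instance $i$ has $R_t\ge\eta n/2\ge c\Psi(n)$, where we used $n\ge\Lambda$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* It suffices to obtain each summand separately.

For Theorem 3(b), apply Lemma 5(a) with $(t,n)=(1,k_{\max})$, and both parts of the lemma with $(t,n)=(T,k_{\max}T)$.

For Theorem 2, every admissible algorithm has $N_T=N$ and $N_1\ge k_{\min}$. Lemma 5 gives the terms $\Psi(N)$, $NT^{-\nu/d}$ and $k_{\min}$. It remains to obtain the slack term when $\nu>d$.

If $T<2(1+S)$, then $NT^{-\nu/d}\ge c\frac NT(1+S)^{1-\nu/d}$, and we are done. Otherwise, take $t=\lceil2S\rceil+1\le2(1+S)\le T$. The last $T-t$ rounds hold at most $(T-t)k_{\max}$ samples, so

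$$N_t\ge N-(T-t)k_{\max}=(t-S)k_{\max}\ge(1+S)\frac NT.$$

Lemma 5(a) with $n=N-(T-t)k_{\max}$ gives regret at least $c\frac NT(1+S)^{1-\nu/d}$ with probability at least $1/4>\delta$. ∎
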